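\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\sv}{\mathsf{s}}
\newcommand{\nl}{\mathsf{n}}
\newcommand{\ar}{\mathsf{a}}

\title{Optimal Packet Dropping under Infrequent Monitoring\\ is \#P-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the discrete-time M/M/1 queue in which all packets share a hard deadline $D$ and can be dropped, from the head, only just after an arrival. Exact optimal policies were known for $D=2,3$. We show that the difficulty of general deadlines is inherent. When the arrival and service probabilities are given as binary rationals, computing the decisions of any optimal stationary policy is \#P-hard under Turing reductions, even if $D$ is written in unary. The proof uses an exact description of the optimal decisions for every $D$. The same description yields, for each fixed $\eta>0$, a randomized policy that does polynomial work per arrival and loses at most $1+\eta$ times the optimal fraction of packets.
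\end{abstract}

\section{Introduction}
In a real-time queue, a packet is useful only if it is served before its deadline. When the queue is watched constantly, the classical answer is the Earliest Deadline First (EDF) policy \cite{PTW,KLRS}. Farahvash and Tang \cite{FT24} asked what should replace EDF when the queue is seen only at arrivals. An expired packet can then occupy the server, so it may pay to drop a packet early.

They wrote the problem as a Markov Decision Process (MDP) whose size is exponential in the deadline $D$, solved it for $D=2,3$, and proposed a heuristic for larger $D$. A large MDP need not be a hard one: the MDP for constant monitoring is also large, and EDF solves it. This leaves open whether some efficient rule is optimal for every deadline.

We show that no such rule exists unless $\mathrm P=\mathrm P^{\#\mathrm P}$, which would imply $\mathrm P=\mathrm{NP}$. Here ``efficient'' allows time polynomial in $D$ itself and in the bit length of the two rates. The model has one server, one class, one deadline and unit rewards, so it has no network or cost table in which to write a hard problem. We write the problem into the ages of the waiting packets, and the future arrivals enumerate its candidate solutions.

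The theorem concerns exact optimality, with the rates as part of the input. In our instances the load is light, the rates have polynomially many bits, and both the probability of an idle slot and the cost of a wrong decision are exponentially small. We complement it by showing that the optimal loss can be approached within any fixed factor $1+\eta$ with polynomial work per arrival.

Section \ref{model} states the model, and Section \ref{prev} reviews earlier work. Section \ref{mdp} describes the optimal decisions. Section \ref{hard} proves hardness, with one lemma deferred to Appendix A. Section \ref{approx} gives the approximate policy, and Section \ref{concl} concludes.

\section{Problem Formulation}\label{model}
We use the model of \cite{FT24}. Each slot is, independently, an \emph{arrival} with probability $\lambda>0$, a \emph{service} with probability $\mu>0$, or \emph{idle} with probability $\nu=1-\lambda-\mu\ge0$. A state is the list $x=(T_1,\dots,T_k)$ of packet ages from head to tail, with $T_1>\dots>T_k\ge0$ and $|x|=k$.
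\begin{itemize}
\item In every slot all ages grow by one.
\item A service removes the head, if there is one. That packet is \emph{on time} if its new age is at most $D$.
\item An arrival appends a packet of age $0$. The policy may then drop any number of packets from the head.
\end{itemize}
The queue starts empty. The performance of a policy $\pi$ is
\[
J(\pi)=\liminf_{t\to\infty}\frac1{\lambda t}\,\E[\text{number of packets served on time in $t$ slots}].
\]
Its \emph{loss} is $1-J(\pi)$, and $J^*=\sup_\pi J(\pi)$.

\begin{definition}
A \textbf{controller} takes $D$, binary rationals $\lambda,\mu$, and a state just after an arrival, and returns the number of packets to drop. It is \textbf{optimal} if, for every $(D,\lambda,\mu)$, the stationary policy that it defines attains $J^*$.
\end{definition}

Write $x^-$ for $x$ without its head. Write $\sv x$, $\nl x$ and $\ar x$ for the state after a service, an idle slot and an arrival (before any drop). A nonempty state is \emph{live} if $T_1<D$ and \emph{expired} otherwise. Let $\ell(x)=1$ if $x$ is live, and $\ell(x)=0$ otherwise. For a real $u$, let $u_+=\max(u,0)$ and $u_-=\max(-u,0)$.

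\begin{definition}
The \textbf{slack} of the $i$th packet is $D-T_i-i$.
\end{definition}

A service leaves the slacks of the remaining packets unchanged, and any other slot lowers them all by one. Slacks are nondecreasing from head to tail. A state is live exactly when its head has nonnegative slack. Every nondecreasing list of $k$ integers ending in $D-k$ is the slack list of a state whose last packet has just arrived.

\section{Previous Results}\label{prev}
\subsection{Dropping policies}
The Drop Positive Gain Policy (DPGP) of \cite{FT23} drops the head when this raises the expected number of on-time packets among those already present. The $AB$-$n$ policy of \cite{FT24} also accounts for later chances to drop, but counts only the first $n$ packets. Neither counts the deadlines of future packets, which are the source of hardness below. In \cite{FT24} the optimal policy is derived for $D=2,3$ and estimated numerically for $D=4$.

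\subsection{Complexity of queue control}
Papadimitriou and Tsitsiklis \cite{PT} proved that the optimal control of multiclass queueing networks is EXP-complete. Yan and Varma \cite{YV} recently proved NP-hardness for matching queues with impatience. In both cases the input includes a network or a set of customer types. We know of no published hardness result for the present model.

\subsection{Tools}
Splitting the value of a queue into the values of marginal customers, each solving a stopping problem, goes back to Hassin \cite{Has} and to Xu and Shanthikumar \cite{XS}. That expected positive parts of sums encode counting problems is familiar in stochastic programming \cite{HKW}. We also use the following results.
\begin{itemize}
\item Counting the perfect matchings of a graph is \#P-complete \cite{Val}.
\item For independent bits, conditioning on a decreasing event cannot raise the probability of an increasing event \cite{Har}.
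\item Exponential moments of a sum sampled without replacement are at most those for sampling with replacement \cite{Hoe}.
\item Let $Z_1,\dots,Z_T\in[0,1]$ be adapted to a process that can be simulated from any history. Then $\inf_\tau\E Z_\tau$ can be estimated within $\eta$, with failure probability $\rho$, at a cost of at most $\exp(200\eta^{-2})\,T^{6/\eta}(1+\log(1/\rho))^{6/\eta}$ times the cost of simulating a path and evaluating a $Z_t$ \cite[Corollary 2]{CG}. This is needed only in Section \ref{approx}.
\end{itemize}

\section{Queue as an MDP}\label{mdp}
\subsection{The gain of keeping a packet}
We look for a function $G$ with $G(\emptyset)=0$ and, for $x\ne\emptyset$,
\begin{equation}\label{G}
G(x)=\mu\big[\ell(x)-\ell(x^-)+G(\sv x)\big]+\nu G(\nl x)+\lambda G(\ar x)_+ .
\end{equation}
It compares a queue with the same queue minus its head. At an arrival, the longer queue may end the comparison by dropping its head.

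Put $G_{-1}=0$. Define $G_n$ by \eqref{G} with $G_{n-1}$ in the last term, and with $G_n(x)=0$ when all ages are at least $D$. This is a finite recursion on the age of the youngest packet. By induction, $-\mu/\lambda\le G_n\le\ell$, and $G_n$ is nondecreasing in $n\ge0$. Let $G=\lim G_n$. It satisfies \eqref{G} and
\begin{equation}\label{bounds}
-\mu/\lambda\le G\le\ell .
\end{equation}

\begin{lemma}\label{mono}
If $|x|\ge2$ and $G(x)>0$, then $G(x^-)>0$.
\end{lemma}
\begin{proof}
By \eqref{bounds}, $x$ is live, and hence so is $y=x^-$. If $\nu=0$, then $G(y)\ge\mu^{|y|}>0$. Assume $\nu>0$. Let $d_i\ge1$ be the slack of the $i$th packet in $y$, and put $\vartheta_i=\mu(d_i+1)/(\nu i)$. We show by induction on $n$ that
\[
G_n(x)_+\le\vartheta_i\,G_n(y)_+
\]
for all live $x$ with $|x|\ge2$ and all $i$. The lemma follows in the limit.

Let $F=(G_{n-1})_+$. Define $P(\emptyset)=1$, $P=0$ on expired states, and
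\[
P(x)=\mu P(\sv x)+\nu P(\nl x)+\lambda F(\ar x)
\]
on live states. Then $0\le P\le1$. We claim that $P(x)\le\vartheta_iP(y)$, and use downward induction on the youngest age. The two induction hypotheses give
\begin{gather*}
i\nu P(\nl x)\le d_i\mu P(\nl y),\qquad i\nu F(\ar x)\le d_i\mu F(\ar y),\\
(i-1)\nu P(\nl y)\le(d_i+1)\mu P(\sv y).
\end{gather*}
Each is trivial if the state on its left is expired, and the third is trivial if $i=1$. Since $\sv x=\nl y$,
\[
i\nu P(x)\le\mu\big[(d_i+1)\mu P(\sv y)+\nu P(\nl y)\big]+d_i\mu\big[\nu P(\nl y)+\lambda F(\ar y)\big]\le(d_i+1)\mu P(y).
\]

Next let $C=P-G_n$ on nonempty states, and $C(\emptyset)=0$. For every nonempty $w$,
\[
C(w)=\psi(w)+\mu C(\sv w)+\nu C(\nl w),
\]
where $\psi(w)=\mu[\ell(w^-)-P(\sv w)]\ge0$ if $w$ is expired and $|w|\ge2$, and $\psi(w)=0$ otherwise. Therefore
\[
C(y)=\sum_i\sum_{u>d_i}\binom{u+i-1}{i-1}\mu^{i-1}\nu^u\,\psi(\sv^{i-1}\nl^uy).
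\]
From $x$, the state $\sv^{i-1}\nl^uy$ is reached by $i$ services and $u-1$ idle slots. Its coefficient in $C(x)$ is thus $\mu u/(\nu i)\ge\vartheta_i$ times the one above. With $\vartheta=\min_i\vartheta_i$ we get $C(x)\ge\vartheta C(y)$, and so $G_n(x)\le\vartheta G_n(y)$.
\end{proof}

\subsection{The optimal policy}
Let $h(x)=\sum_yG(y)$ and $h^*(x)=\sum_yG(y)_+$, where $y$ runs over the nonempty suffixes of $x$. If a policy reduces $x$ to a suffix $y$, call $h^*(x)-h(y)\ge0$ the \emph{regret} of that decision.

\begin{theorem}\label{opt}
For every policy, the expected number of packets served on time in $t$ slots is
\[
\lambda t\,G((0))-\E[\text{total regret in $t$ slots}]+O(1)\qquad(t\to\infty).
\]
Hence $J^*=G((0))$, and it is optimal to drop heads until $G>0$ or the queue is empty. If $G(x)>0$, dropping the head has positive regret. If $G(x)<0$, keeping it has positive regret.
\end{theorem}
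\begin{proof}
By \eqref{G}, $G\ge0$ on one-packet states. Summing \eqref{G} over the suffixes of $x$ gives
\[
h(x)+\lambda G((0))=\mu\big[\ell(x)+h(\sv x)\big]+\nu h(\nl x)+\lambda h^*(\ar x),
\]
which also holds for $x=\emptyset$. The function $h$ is bounded, because $G(y)=0$ when $y$ has more than $D+1$ packets of age at least $D$. Summing the identity over $t$ slots proves the formula. By Lemma \ref{mono}, the suffixes with $G>0$ are exactly those up to some length. The other claims follow.
\end{proof}

\begin{remark}
For $D=2$, \eqref{G} gives $G((1,0))=\mu(2\mu+\lambda-1)$. This recovers the boundary $2\mu+\lambda=1$ of \cite{FT24}.
\end{remark}

\section{Hardness of MDP Optimization}\label{hard}
\begin{theorem}\label{main}
Every optimal controller is \#P-hard under polynomial-time Turing reductions, even when $D$ is written in unary and $\lambda<\mu$.
\end{theorem}

Let $q$ be an integer larger than a suitable absolute constant. Take integers $a_1,\dots,a_n\in[2^q,2^{q+1}]$ with $1\le n\le q$, and put
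\[
a(I)=\sum_{i\in I}a_i,\qquad \Phi(t)=\sum_{I\subseteq\{1,\dots,n\}}\big(t-a(I)\big)_+ .
\]

\begin{proposition}\label{red}
Given such numbers and integers $0\le t\le n2^{q+2}$ and $0\le U\le2^nt$, one can construct, in time polynomial in $q$, a unary deadline $D$, rationals $\lambda<\mu$ and a state $x_*$ with the following property. Every optimal stationary policy visits $x_*$ with positive frequency, and it keeps the head of $x_*$ if and only if $\Phi(t)>U$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Take a graph with vertices $1,\dots,v$ and $n\ge v/2$ edges, where $v$ is even. Choose a large $q\ge n$ with $2^q>2n(n+1)^v$. Give edge $\{i,j\}$ the number $2^q+(n+1)^i+(n+1)^j$, and let $t=2^qv/2+\sum_i(n+1)^i$. The edge sets with sum $t$ are the perfect matchings. Their number is $\Phi(t+1)-2\Phi(t)+\Phi(t-1)$. By Proposition \ref{red}, an optimal controller gives each term by binary search on $U$.
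\end{proof}

The rest of the section proves the proposition. The idea is as follows. We make idle slots very rare. Then $G$ is close to the probability that the queue drains with no late packet, minus a small cost due to idle slots. The packets of $x_*$ restrict the patterns in which new packets can arrive. At one later moment the two terms almost cancel, and the best decision depends on the pattern. The value of that decision is proportional to $(t-a(I))_+$, where $I$ is encoded by the pattern. The other contributions to $G(x_*)$ can be computed, and we tune $\lambda$ to offset them.

Throughout, $o(1)$ refers to $q\to\infty$, and $O^*(\cdot)$ hides a factor polynomial in $q$. All estimates are uniform in the instance.

\subsection{Parameters}
Let $\theta\approx4.54\cdot10^{-4}$ be the root in $(0,1)$ of $\theta e^{-\theta}=10e^{-10}$. Set
\[
m=q^4,\quad f=2q^{13},\quad R=q^{64},\quad L=(q+2)n+1,\quad \beta_j=m(f+10j),\quad N=\beta_L .
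\]
Let $\sigma$ be an integer within $1$ of $\theta R/(10m)$, and let $\lambda_*=\sigma/(R+\sigma)$. We take $\lambda$ in the interval
\[
\Lambda=\{(1+\gamma)\lambda_*:\ 0.4\lambda_*/m\le\gamma\le0.6\lambda_*/m\},
\]
and write $\lb=1-\lambda$. Thus $10m\lambda=\theta(1+O(1/m))$, $\gamma=\Theta(q^{-8})$, $N=\Theta(q^{17})$ and $\sigma=\Theta(q^{60})$.

The \emph{reference chain} is the queue with arrival probability $\lambda$, service probability $\lb$, no idle slots and no drops. All probabilities in this section refer to it. The chain \emph{succeeds} if it empties before reaching an expired state. Let $S(x)$ be the probability of success from $x$, with $S(\emptyset)=1$.

Let $H(i)$ be the probability that at most $i$ arrivals precede the $R$th service. Let $\xi$ be the number of arrivals that precede the $(L+f/2)$th service. Put
\[
\eps=\lb^{f/2}H(\sigma),\qquad \Psi(\lambda)=\lb^f\,\E H(\sigma+N-\xi)/\eps .
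\]

\begin{lemma}\label{tune}
(a) On $\Lambda$, $H(i+1)/H(i)=1+(1+o(1))\gamma$ for $\sigma\le i\le\sigma+\sqrt\sigma$. Also $\eps\le e^{-q^{21}}$ and $H(\sigma+N)\le\eps^{0.99}$.

(b) In polynomial time one can find a rational $\lambda_0$ such that $\Lambda_0=[\lambda_0-2^{-10q},\lambda_0+2^{-10q}]$ lies in $\Lambda$ and $\Psi=1+o(1)$ on $\Lambda_0$. Moreover, $\Psi\le1-2^{-10q}$ at its left end and $\Psi\ge1+2^{-10q}$ at its right end.
\end{lemma}
\begin{proof}
(a) The terms of $H$ are $\varphi_i=\binom{R+i-1}{i}\lambda^i\lb^R$. The ratio $\varphi_i/\varphi_{i-1}=\lambda(R+i-1)/i$ decreases in $i$. It equals $1+(1+o(1))\gamma$ when $|i-\sigma|\le2\sqrt\sigma$. Since $\gamma\sqrt\sigma=\Theta(q^{22})$, a geometric sum gives $H(i)/\varphi_{i+1}=(1+o(1))/\gamma$. This proves the first claim. It follows that $H(\sigma)\le(1+\gamma/2)^{-\lfloor\sqrt\sigma\rfloor}$ and $H(\sigma+N)\le\eps e^{O(q^9)}$, which give the other two.

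(b) We have $0\le\xi\le f$ with probability at least $1/2$. So (a) gives $\log\Psi=\lambda f\,(m\gamma/\lambda-1/2+o(1))$. Hence $\Psi=1$ at some point with $m\gamma/\lambda_*=1/2+o(1)$. With $R'=R+L+f/2$,
\[
\Psi=\lb^{f+L}\sum_{i\le\sigma+N}\binom{R'+i-1}{i}\lambda^i\Big/\sum_{i\le\sigma}\binom{R+i-1}{i}\lambda^i .
\]
Successive terms of the numerator grow by a factor of at least $1+\gamma/2$, so their weighted mean index is at least $\sigma+N-2/\gamma$. The mean index in the denominator is at most $\sigma$. Thus $N/2\le\lambda\,(\log\Psi)'\le\sigma+N$. Take $\lambda_0$ within $2^{-11q}$ of the root, by bisection.
\end{proof}

\subsection{Encoding the numbers}
Run the slots up to the $R$th service, conditioned on at most $\sigma$ arrivals, and let $Y$ be $\sigma$ minus the number of arrivals. Let $V_j$ be the number of further services before the $(f+j+Y+1)$th further arrival. A \emph{pattern} is an integer sequence $0\le\alpha_0\le\dots\le\alpha_L=N$. Define
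\[
b_\lambda(\alpha)=\PP(V_j<\alpha_j\text{ for some }0\le j\le L).
\]
This will be the probability that a packet of the pattern is late. The next lemma is proved in Appendix A. Patterns are compared coordinatewise.

\begin{lemma}\label{enc}
In polynomial time one can find a pattern $\alpha^*$ with $\beta_0\le\alpha^*_j\le\beta_j+5m$, and rationals $0<c<b_{\lambda_0}(\alpha^*)$ and $e^{-10f}\le\delta\le1$, with the following property. For every $\lambda\in\Lambda_0$ and all numbers $\tilde b(\alpha)=b_\lambda(\alpha)+O(e^{-11f})$,
\[
\sum_{\alpha\le\alpha^*}\big(\tilde b(\alpha)-c\big)_+=\delta\,(\Phi(t)+o(1)).
\]
\end{lemma}

From now on $\lambda\in\Lambda_0$. The state $x_*$ has four blocks, listed from the head.
\begin{center}
\begin{tabular}{c|c|c|l}
Block&Packets&Slacks&Purpose\\\hline
$\mathsf A$&$f$&$0$&makes the first decision a near tie\\
$\mathsf F$&$L$&$\alpha^*_0,\dots,\alpha^*_{L-1}$&restricts the arrival pattern\\
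$\mathsf Z$&$f/2$&$N$&makes one later decision a near tie\\
$\mathsf B$&$R$&$N+\sigma$&makes success rare, so that $\nu$ can be tiny
\end{tabular}
\end{center}
Let $D=|x_*|+N+\sigma=O(q^{64})$. The last packet then has age $0$.

Run the reference chain from $x_*$ while it is live. No arrival can occur before $\mathsf A$ has been served. Give a new packet the \emph{index} $u$ if it arrives after exactly $f+u$ services. If it is the $i$th arrival, it stands $i$ places behind $\mathsf B$, and its slack on arrival is $N+\sigma+f+u-i$. So it is on time exactly when at most $N+\sigma+f+u$ arrivals in total precede its service.

An \emph{entry state} is a state at the moment when $\mathsf B$ reaches the head. A \emph{test state} is a state just after the $N$th arrival, when that arrival has index $L$. In a test state, all of $\mathsf Z$ is at the front with slack $0$. Let $\alpha_j$ count the arrivals of index at most $j$. The chain stays live through $\mathsf F$ exactly when $\alpha_j\le\alpha_j^*$ for all $j<L$. So there is one test state $z_\alpha$ for each pattern $\alpha\le\alpha^*$, and each is reached with probability
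\[
p=\lb^{f+L}\lambda^N=e^{-O(q^{17}\log q)}.
\]

\begin{lemma}\label{surv}
(a) If $y$ is an entry state reached after $N-k$ arrivals, where $0\le k\le N$, then $S(y)=H(\sigma+k)(1-b_y)$ with $0\le b_y\le e^{-7f}$. If $y=\sv^{f/2}z_\alpha$, then $0\le b_y-b_\lambda(\alpha)\le e^{-11f}$.

(b) $S(x_*)=\eps\Psi(\lambda)\,(1-O(e^{-7f}))$.
\end{lemma}
\begin{proof}
(a) All of $\mathsf B$ is on time with probability $H(\sigma+k)$. Condition on this event, which is decreasing in the arrivals. Then $b_y$ is the probability that a new packet is late before the queue empties.

Packets that arrive after $y$ have index $u\ge f/2$. By \cite{Har}, the probability that more than $u$ of them have index at most $u$ is at most $(4\lambda)^{u+1}$. Summing over $u\ge f/2$ gives at most $e^{-15f}$. Outside this event, every packet of index $u\ge0$ is at most $N+u$ places behind $\mathsf B$. For it to be late, the first $N+2u+f$ slots after $\mathsf B$ must contain at least $f+u$ arrivals. These slots are independent of the conditioning, so the probability is at most
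\[
\Big(\frac{e\lambda(N+2u+f)}{f+u}\Big)^{f+u}\le\big(e\lambda(m+2)\big)^{f+u}\le e^{-8(f+u)} .
\]
Summing over $u\ge0$ bounds $b_y$. For $y=\sv^{f/2}z_\alpha$, the probability that one of the $N$ packets already present is late is exactly $b_\lambda(\alpha)$. Summing over $u\ge f/2$ bounds the rest.

(b) The chain passes $\mathsf A$ with probability $\lb^f$. The number of arrivals during $\mathsf F$ and $\mathsf Z$ is distributed as $\xi$, and both blocks are on time if $\xi\le\beta_0$. Since $H(\sigma+N-\xi)$ decreases in $\xi$, the event $\xi>\beta_0$ carries at most a fraction $\PP(\xi>\beta_0)\le(4\lambda)^{\beta_0}$ of its expectation. Now apply (a).
\end{proof}

In particular $c<e^{-7f}$. We complete the instance, as a function of $\lambda$, by setting
\[
\kappa=\sum_{i=1}^{f/2}i\lb^i,\qquad \nu=\frac{(1-c)\eps}{\kappa},\qquad \mu=\lb-\nu .
\]
Since $\lambda f=\Theta(q^9)$, we have $\kappa=(\lb/\lambda^2)(1-O(e^{-q^2}))$. Hence
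\begin{equation}\label{nu}
\nu\mu/\lambda^2\le\eps\,(1+O(e^{-q^2})).
\end{equation}

\subsection{Comparing the gain with the success probability}
A live state has at most $D$ packets. So the reference chain lasts more than $s\ge2D$ slots with probability at most $2^s\lambda^{s/4}\le e^{-s}$. As $\eps\ge\lb^D$, paths longer than $2D$ contribute $O(\eps^2)$ to every estimate below.

\begin{lemma}\label{comp}
(a) $G\le S$. For live $x$ and $r<|x|$,
\[
G(x)\ge\mu^rG(\sv^rx)-\nu\mu/\lambda^2\qquad\text{and}\qquad G(x)\ge-\nu/\lambda^2 .
\]
(b) Start the reference chain at a live $x$, and fix any rule for stopping it at arrivals. Let $P_1$ be the probability of success without being stopped. Let $P_2$ be the probability of ever continuing from a state whose head has slack $0$. Then
\[
G(x)\ge(1-O^*(\eps))P_1-O^*(\eps)P_2-O^*(\eps^2).
\]
(c) Every entry state satisfies $G(y)=S(y)-O(\eps^{4/3})$.
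\end{lemma}
\begin{proof}
(a) Under the same slots, the chain from $w^-$ stays a suffix of the chain from $w$ until it empties. So $S(w)\le S(w^-)$, and in particular $S(\nl x)\le S(\sv x)$. For live $x$, induction now gives
\[
G_n(x)\le\mu S(\sv x)+\nu S(\nl x)+\lambda S(\ar x)\le S(x).
\]
For expired $x$, use \eqref{bounds}. For live $x$, \eqref{G} and \eqref{bounds} give $G(x)\ge\mu G(\sv x)-\nu\mu/\lambda$. Iterating proves both lower bounds.

(b) Expand \eqref{G} along services and arrivals. Use $G_+\ge0$ where the chain is stopped or expired, and $G_+\ge G$ elsewhere. Each path gets weight at most its reference probability. If its length is at most $2D$, it gets at least $1-O^*(\eps)$ times that probability. Each visited state $w$ contributes a term $\nu G(\nl w)$. By (a), this is at least $-\nu^2/\lambda^2$ if the head of $w$ has positive slack. Otherwise it is at least $-\nu/\lambda$.

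(c) Let $r=\lceil\log(1/\eps)/(2\lambda)\rceil$, and let $\sigma+k$ be the slack of $\mathsf B$ in $y$. Stop at an arrival that leaves at least $r$ packets of $\mathsf B$, with slack $0$.

Continuing from slack $0$ requires reaching a live state with fewer than $r$ packets of $\mathsf B$. From there, the rest of $\mathsf B$ is on time with probability at least $\lb^r$. Thus $P_2\le H(\sigma+N)\lb^{-r}\le\eps^{0.48}$.

A successful path that is stopped has exactly $\sigma+k$ arrivals before the $R$th service, and none in the $r-1$ slots just before it. Given their number, the arrivals are placed uniformly. Hence
\[
S(y)-P_1\le H(\sigma+N)(1-\lambda_*)^{r-1}\le\eps^{1.48}.
\]
Now use (a) and (b).
\end{proof}

\subsection{The gain of the initial state}
Let $X_s$ be the reference chain, and let $\tau\le D$ be the first time at which it is expired or in an entry state. Let $r(w)$ be the number of packets of slack $0$ in $w$. For $x=x_*$ or a test state, define
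\[
Q(x)=\E_x\sum_{s<\tau}\ \sum_{i=1}^{r(X_s)}\lb^i .
\]
Direct summation gives $Q(z_\alpha)=\kappa$ and
\begin{equation}\label{Q}
Q(x_*)=\sum_{i=1}^{f}i\lb^i+O^*(\lb^f)=\kappa\,(1+O(e^{-q^2})).
\end{equation}

\begin{lemma}\label{formula}
$G(x_*)=S(x_*)-\nu Q(x_*)+\eps p\delta\,(\Phi(t)+o(1))$.
\end{lemma}
\begin{proof}
For a state $w$ visited before $\tau$, equation \eqref{G} reads
\[
G(w)=\lb G(\sv w)+\lambda G(\ar w)_++\nu\big[G(\nl w)-G(\sv w)\big].
\]
Let $r=r(w)$. Starting from $\nl w$, each of $r$ consecutive services earns $-1$ in \eqref{G}, and an arrival in their place earns $0$. Therefore
\[
G(\nl w)=-\sum_{i=1}^r\lb^i+\mu^rG(\nl\sv^rw)+O^*(\eps).
\]
The states $\sv w$ and $\nl\sv^rw$ are live. Also $S(\sv w)\le S(w)/\lb$ and $\lb^rS(\nl\sv^rw)\le\lb^rS(\sv^{r+1}w)\le S(w)/\lb$. So Lemma \ref{comp}(a) gives
\[
G(\nl w)-G(\sv w)=-\sum_{i=1}^r\lb^i+O^*(S(w)+\eps).
\]

Let $x$ be $x_*$ or a test state, so that $S(x)=O(\eps)$. Iterate up to time $\tau$, using $G_+=G+G_-$ on live states and $G_+=0$ on expired ones. Since $S(X_s)$ is a martingale, Lemma \ref{comp}(c) gives
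\begin{equation}\label{expand}
G(x)=S(x)-\nu Q(x)+\E_x{\sum}'\,G(X_s)_-+O(\eps^{4/3}),
\end{equation}
where $\sum'$ runs over the arrival times $0<s<\tau$.

For $x=z_\alpha$ the sum is empty. With $y=\sv^{f/2}z_\alpha$, we obtain
\begin{equation}\label{test}
G(z_\alpha)=\eps(1-b_y)-\nu\kappa+O(\eps^{4/3})=\eps(c-b_y)+O(\eps^{4/3}).
\end{equation}

For $x=x_*$, we claim that only test states contribute to the sum. Let $w$ be another state in the sum, reached after $N-k$ arrivals, with $l$ packets in front of $\mathsf B$. By Lemmas \ref{surv} and \ref{comp} and by \eqref{nu},
\[
G(w)/\eps\ge(1-O(e^{-q^2}))\,\Gamma-1-O(e^{-q^2}),\qquad \Gamma=\lb^{\,l-f/2}\,\frac{H(\sigma+k)}{H(\sigma)} .
\]
It suffices to show $\Gamma\ge1+\gamma/2$. We use Lemma \ref{tune}(a).
\begin{itemize}
\item If the head is in $\mathsf Z$, then $l\le f/2$ and $k\ge0$, and at least one inequality is strict. The bound follows.
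\item If the head is in $\mathsf F$ and $j$ packets of $\mathsf F$ have left, then $l-f/2=L-j$ and $k\ge N-\alpha_j^*\ge5m(L-j)$. Hence $\Gamma\ge\big(\lb(1+1.9\lambda)\big)^{L-j}\ge1+\gamma/2$.
\end{itemize}
So $G(w)>0$, as claimed.

Insert \eqref{test} into \eqref{expand}. The probabilities of the test states add up to at most $1$, so the errors add up to $O(\eps^{4/3})$. By Lemmas \ref{enc} and \ref{surv}(a), the main terms add up to $\eps p\delta(\Phi(t)+o(1))$. Finally, $\eps^{1/3}=o(p\delta)$.
\end{proof}

\subsection{Proof of Proposition \ref{red}}
\subsubsection{Computing the other terms}
The number $Q(x_*)$ is computed by a recursion on the counts of arrivals and services. We replace $S(x_*)$ by the probability $\tilde S$ of success within $2D$ slots, at an error of $O(\eps^2)$.

Let $A_s$ count the arrivals in the first $s$ slots, with $A_s=0$ for $s\le0$. Let $o_s$ count the packets of $x_*$ with $T_i+s\ge D$. Until the queue empties, its length is $|x_*|+2A_s-s$, and it is expired exactly when
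\[
o_s+A_{s-D}>s-A_s .
\]
Fix the emptying time and the value of $A_D$. Every constraint then involves a single pair $(A_s,A_{s+D})$ with $0\le s\le D$. A recursion on these pairs, summed over the two fixed quantities, computes $\tilde S$ exactly in polynomial time.

\subsubsection{Choosing $\lambda$}
Keep $\alpha^*$, $c$ and $\delta$ fixed, and consider the rational function
\[
\Omega(\lambda)=\big(\tilde S-\nu Q(x_*)\big)/\eps+p\delta\,(U+\tfrac12).
\]
By Lemma \ref{surv}(b) and \eqref{Q}, $\Omega=\Psi-1+O(e^{-q^2})$. By Lemma \ref{tune}(b), it changes sign on $\Lambda_0$. Its derivative there is at most $2^{\mathrm{poly}(q)}$ in absolute value, since it is built from expectations over at most $2D$ slots and the denominators $\eps,\kappa\ge2^{-\mathrm{poly}(q)}$.

Bisection therefore finds, in polynomial time, a rational $\lambda\in\Lambda_0$ with $|\Omega(\lambda)|\le p\delta/10$. The corresponding $\mu$ is also a rational of polynomial length. Lemma \ref{formula} gives
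\[
\Big|\frac{G(x_*)}{\eps p\delta}-\big(\Phi(t)-U-\tfrac12\big)\Big|\le\frac15 .
\]
So $G(x_*)>0$ if $\Phi(t)>U$, and $G(x_*)<0$ otherwise.

\subsubsection{Every optimal stationary policy visits $x_*$}
Since $\nu>0$, the state $x_*$ can be built from the empty queue by arrivals and idle slots. Let $w$ be the state after one of the earlier arrivals of this sequence. It consists of a proper prefix of the packets of $x_*$, each with strictly more slack.

Run the reference chains from $w$ and $x_*$ on the same slots. Until the first one empties, each of its packets, old or new, has strictly more slack than in the second. Apply Lemma \ref{comp}(b) to $w$, stopping as soon as the head has slack $0$. Then $P_2=0$ and $P_1\ge S(x_*)=(1+o(1))\eps$. Hence $G(w)>0$.

As $\lambda<\mu$, the empty state is positive recurrent under every stationary policy. So every state that the policy can reach has positive frequency. By Theorem \ref{opt}, an optimal stationary policy has zero regret at all such states. By induction along the sequence above, it drops nothing on the way and reaches $x_*$. There it keeps the head exactly when $G(x_*)>0$. \qed

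\section{An Approximately Optimal Policy}\label{approx}
The loss can be exponentially small in $D$, so we ask for a relative guarantee. Additive estimates of $G$ are enough, because the regret of a drop can be charged to the packet that it loses.

\begin{theorem}\label{ptas}
Fix $\eta\in(0,1)$. For all $D,\lambda,\mu$ there is a randomized policy $\pi$ with $1-J(\pi)\le(1+\eta)(1-J^*)$. Per arrival, it uses a number of arithmetic operations and random draws that is polynomial in $D$ and $\log(1/\lambda)$. The degree of the polynomial depends on $\eta$.
\end{theorem}
\begin{proof}
Let $\eta'=\eta/14$. We first estimate $G(x)_+$ at a live state $x$. Run the true queue from $y_0=x$ with no drops, and let $y_1,y_2,\dots$ be its states after arrivals. End the run when no packet of age below $D$ remains, or when an arrival leaves the state expired.

The reward $\ell(w)-\ell(w^-)$ in \eqref{G} equals $+1$ at most once in this run. Let $g(y)$ be the expected number of rewards $-1$ between $y$ and the next arrival. A recursion on the counts of services and idle slots computes it in $O(D^2)$ operations. Put
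\[
Z_s=\sum_{i<s}g(y_i)+\mathbf 1\{\text{no reward $+1$ before the $s$th arrival}\},
\]
and freeze $Z$ after the run ends. By the definition of $G_n$, we have $1-G(x)_+=\inf_\tau\E Z_\tau\le1$.

Force a stop just before $\sum g(y_i)$ would exceed $1/\eta'$, and also after $\lceil(D+1)^2/\eta'\rceil$ arrivals. A forced stop costs at most $1$. By Markov's inequality, each kind interrupts the optimal rule with probability at most $\eta'$. For the second kind, note that a simple random walk of any bias leaves $\{1,\dots,D\}$ in at most $(D+1)^2$ expected steps. The resulting problem has costs in $[0,1+1/\eta']$ and a polynomial horizon. So \cite{CG} gives an estimate $\hat G$ with $|\hat G-G(x)_+|\le3\eta'$, except with probability $\rho=\eta'\lambda^{D+1}/(2D^2)$, within the stated work.

After each arrival, the policy drops heads for as long as the state is expired or $\hat G\le3\eta'$. It makes at most $D$ estimates. If all are accurate, any head that it keeps has $G>0$. By Lemma \ref{mono}, the regret is then at most $6\eta'$ per dropped packet. In any case the regret is at most $2D/\lambda$. Dropped packets are lost, so Theorem \ref{opt} gives
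\[
J^*-J(\pi)\le6\eta'\,(1-J(\pi))+\eta'\lambda^D .
\]
A packet followed by $D$ consecutive arrivals is never on time, so $1-J^*\ge\lambda^D$. The ratio of the losses is therefore at most $(1+\eta')/(1-6\eta')\le1+\eta$.
\end{proof}

\section{Conclusion}\label{concl}
We studied the M/M/1 queue with one hard deadline and monitoring only at arrivals. For every deadline, the optimal decision is given by the sign of one gain function. With the rates as part of the input, computing that decision is \#P-hard, even at states that every optimal stationary policy visits. On the other hand, polynomial work per arrival brings the loss within any fixed factor $1+\eta$ of the optimum.

Our reduction tunes the rates to the instance. Whether exact optimization remains hard for one fixed pair of rates is open.

\section*{Appendix A: Proof of Lemma \ref{enc}}
We take $\lambda=\lambda_0$ until the last step. Say that \emph{row $j$ fails} if $V_j<\alpha_j$, and that it \emph{passes} otherwise. The increments $V_{j+1}-V_j$ are independent of each other and of $V_0$. Each equals $u\ge0$ with probability $\lambda\lb^u$.

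The number $a_i$ is assigned the \emph{item row} $j_i=(q+2)(i-1)+2$. The preceding row and the next $q$ rows will be used to tune its weight. Call a pattern \emph{regular} if $\alpha_j=\alpha_{j-1}+1$ in item rows and $\beta_j\le\alpha_j\le\beta_j+5m$ in all other rows. The pattern $\alpha^*$ will be regular, with $\alpha_0^*=\beta_0$.

\subsection{Three estimates}
Let $\pi_j(u)=\PP(V_j=u)$, $W=\pi_0(\beta_0)$ and $\omega=1-\theta/10$. The first estimate is
\begin{equation}\label{E1}
\pi_j(\beta_j+v)=(1+o(1))\,We^{\omega v/m}\qquad(0\le j\le L,\ |v|\le20m).
\end{equation}
To see it, write $\pi_j(u)=\E\,\chi(u,j+Y)$ with $\chi(u,i)=\binom{u+f+i}{u}\lb^u\lambda^{f+i+1}$. Then
\[
\frac{\chi(u+1,i)}{\chi(u,i)}=\lb\Big(1+\frac{f+i}{u+1}\Big),\qquad
\frac{\chi(u,i+1)}{\chi(u,i)}=\lambda\Big(1+\frac{u}{f+i+1}\Big).
\]
For $u=\beta_0+O(Lm)$, the second ratio is below $10^{-4}$ for every $i\ge0$. Also $\PP(Y=y)=\varphi_{\sigma-y}/H(\sigma)$ decreases in $y$. So the values $Y>q$ contribute a fraction $o(1)$.

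For $i\le L+q$, the two ratios equal $\lb(1+1/m)$ and $\lambda(m+1)$, up to factors $1+O(Lm/f)$. These errors are negligible over $O(Lm)$ steps, because $(Lm)^2=o(f)$. By the choice of $\theta$,
\[
\lambda(m+1)\big(\lb(1+1/m)\big)^{10m}=1+O(1/m).
\]
Since $L=o(m)$, this proves \eqref{E1}.

The first ratio exceeds $1$ for $u\le N+5m$. So $b_\lambda(\alpha)=O^*(W)$ for regular $\alpha$. Also, $\PP(Y=0)\ge1/(\sigma+1)$ and $\binom{mf+f}{f}\ge(mf)^f/f!$. Hence
\[
W\ge\exp\big(f(1+\log(m\lambda)-m\lambda-o(1))\big)\ge e^{-9.1f}.
\]

The second estimate holds for every regular pattern:
\begin{equation}\label{E2}
\PP(\text{all rows before $j$ pass}\mid V_j=u)\ge0.9\qquad(\beta_j-1\le u\le\beta_j+5m).
\end{equation}
Given $Y$ and $V_j=u$, the $u$ services and $f+j+Y$ arrivals that precede the arrival defining $V_j$ are in uniformly random order. The fraction of arrivals among them is at least $(1-o(1))/m$. If row $j-r$ fails, the last $(10r-5)m$ of these slots contain at most $r-1$ arrivals. Let $X$ be the number of arrivals in those slots. By \cite{Hoe},
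\[
\PP(X\le r-1)\le e^{r-1}\E e^{-X}\le e^{r-1-0.6(10r-5)}=e^{2-5r}.
\]
The sum over $r\ge1$ is below $0.1$.

The third estimate is
\begin{equation}\label{E3}
\PP(V_{j+r}\le\beta_{j+r}+5m\mid V_j=u)\le200^{-r}\qquad(u\ge\beta_j-10m,\ r\ge1).
\end{equation}
Indeed, the event needs $r$ arrivals within $30rm$ slots. This has probability at most $(30em\lambda)^r\le200^{-r}$.

\subsection{Tuning one item}
Put $\delta=2^{1-q}\lambda W$. Then $e^{-10f}\le\delta\le1$ and $\delta a_i\in[2\lambda W,4\lambda W]$. Let $w_i$ be the probability that $j_i$ is the only failing row among rows $0,\dots,j_i+q$. We fix the rows in order so that
\begin{equation}\label{goal}
0\le w_i-\delta a_i\le O(\lambda W)\,200^{-q}.
\end{equation}
Later rows do not affect $w_i$. Write $j=j_i$, and suppose that the rows before $j-1$ are fixed. Start with $\alpha_{j+r}=\beta_{j+r}$ for $1\le r\le q$.

\subsubsection{Coarse step}
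Let $\alpha_{j-1}=u$ and $\alpha_j=u+1$. Row $j-1$ passes and row $j$ fails exactly when $V_{j-1}=V_j=u$. Therefore $w_i=\lambda A(u)B(u)$, where
\begin{align*}
A(u)&=\PP(V_{j-1}=u,\text{ all rows before $j-1$ pass}),\\
B(u)&=\PP(\text{rows $j+1,\dots,j+q$ pass}\mid V_j=u).
\end{align*}
For $u=\beta_{j-1}+v$ with $0\le v\le5m$, estimates \eqref{E1}--\eqref{E3} put $w_i$ between $0.8$ and $1.1$ times $\lambda We^{\omega v/m}$. Choose the least $v\ge0$ with $w_i\ge\delta a_i$. Then $1\le v\le2m$.

The geometric law of the increments gives
\[
A(u)\le A(u-1)+\lambda\pi_{j-2}(u),\qquad B(u-1)\ge\lb B(u).
\]
By \eqref{E1}, the excess $w_i-\delta a_i$ is now $O(\lambda^2W)$.

\subsubsection{Fine steps}
For $r=1,\dots,q$ in turn, raise $\alpha_{j+r}$ to the largest value in $[\beta_{j+r},\beta_{j+r}+5m]$ that keeps $w_i\ge\delta a_i$. Let
\[
g_r(y)=\PP(V_{j+r}=y,\text{ and $j$ is the only failing row before $j+r$}).
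\]
By \eqref{E3}, raising $\alpha_{j+r}$ from $y$ to $y+1$ lowers $w_i$ by between $0.9g_r(y)$ and $g_r(y)$. We claim that each step ends below the top of its range. The excess after step $r$ is then less than $g_r(\alpha_{j+r})$.

For $r=1$, we have $g_1(y)=\lambda^2A(u)\lb^{y-u}\ge\lambda^2W/2$ on the whole range. So $5m$ raises would remove at least $2m\lambda^2W$, which is more than the excess.

Suppose that the claim holds for $r$. The function $g_r(y)\lb^{-y}$ is nondecreasing, because $V_{j+r}-V_{j+r-1}$ is geometric. Hence, for $y$ in the range of row $j+r+1$,
\[
g_{r+1}(y)=\sum_{y'=\alpha_{j+r}}^{y}g_r(y')\,\lambda\lb^{y-y'}\ge5m\lambda\lb^{15m}g_r(\alpha_{j+r})\ge\frac\theta3\,g_r(\alpha_{j+r}).
\]
So $5m$ raises would remove at least $1.5m\theta\,g_r(\alpha_{j+r})$, again more than the excess. This proves the claim.

The final excess is below $g_q(\alpha_{j+q})$. By \eqref{E3}, this is at most $\lambda A(u)200^{-q}$, which gives \eqref{goal}.

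Let $\alpha^*$ be the resulting pattern. Every probability used above is a rational number, computed in polynomial time by a recursion on $(j,V_j)$ in which all values above $N+5m$ are merged.

\subsection{Adding the items}
Write $b=b_{\lambda_0}$, and put $c=b(\alpha^*)-\delta t$ if $t\ge1$. If $t=0$, put $c=b(\alpha^*)-\delta4^{-q}$.

For $I\subseteq\{1,\dots,n\}$, let $\alpha^I$ be obtained from $\alpha^*$ by lowering the rows $j_i$, $i\in I$, by one. A lowered row passes whenever the previous row does. So $b(\alpha^*)-b(\alpha^I)$ is the probability that the failing rows of $\alpha^*$ form a nonempty subset of $\{j_i:i\in I\}$. Split this event by its first failing row $j_i$. By \eqref{E3}, that part has probability between $w_i(1-200^{-q})$ and $w_i$. With \eqref{goal}, this gives
\begin{equation}\label{add}
b(\alpha^I)-c=\delta\,(t-a(I))+o(2^{-q}\delta).
\end{equation}

Now let $\alpha\le\alpha^*$ be any other pattern. It has $\alpha_j<\alpha^*_j$ in some row that is not an item row. Consider the event that $V_j=\alpha_j^*-1$ and all other rows of $\alpha^*$ pass. It counts in $b(\alpha^*)$ but not in $b(\alpha)$. By \eqref{E1}--\eqref{E3}, its probability is at least $0.8W$. In particular $b(\alpha^*)\ge0.8W$. Since $\delta t\le8n\lambda W=o(W)$, we get $c>0$ and
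\begin{equation}\label{heavy}
b(\alpha)-c\le-W/2 .
\end{equation}

Finally, let $\lambda$ vary in $\Lambda_0$. Each $b_\lambda(\alpha)$ is a ratio of probabilities of events determined by $2R$ slots, so its logarithmic derivative is $O^*(1)$. For $\alpha\le\alpha^*$ it follows that
\[
\tilde b(\alpha)-b(\alpha)=O^*(2^{-10q}W)+O(e^{-11f})=o(2^{-q}\delta).
\]
By \eqref{heavy}, only the $2^n\le2^q$ patterns $\alpha^I$ contribute to $\sum_\alpha(\tilde b(\alpha)-c)_+$. By \eqref{add}, their total is $\delta(\Phi(t)+o(1))$. \qed

\end{document}
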